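# Lengthscale Collapse: Exponential Worst-Case Lower Bounds for ShaplEIG

Claude

*Autonomous unpublished manuscript*

## Abstract

ShaplEIG (Rundel et al., 2026a) estimates Shapley values with a Hamming-kernel Gaussian process. It refits the lengthscales as data arrive and queries the coalition of largest expected information gain (EIG). Its accuracy guarantee is consistency: without noise, it is exact once all $2^p$ coalitions of the $p$ players are known.

We show that this guarantee cannot be strengthened to a polynomial one. Our results hold for large even $p$, unit prior variance on standardized data, globally fitted lengthscales, and EIG maximization over all unevaluated coalitions. For any random initial design of polynomial size, a bound $B/t$ on the expected squared error after $t$ evaluations of a Boolean game requires $B\ge 2^{p/3}/\mathrm{poly}(p)$. Importance sampling attains $B=O(p\log p)$. If the initial design contains the empty coalition, the singletons and the grand coalition, then an inverse-polynomial accuracy takes $(1-o(1))2^p$ evaluations.

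Random exploration does not remove the problem, even with 99% of the budget. Every $[0,1]$-valued game has a polynomially bounded modification with nearly the same differences between Shapley values, on which the exploring method assigns all players nearly equal values from a polynomial budget up to an exponential one.

## 1 Introduction

Shapley values (SVs; Shapley, 1953) are used to attribute the output or performance of a model to features, data and hyperparameters. When each evaluation of the game requires retraining, the number of evaluations determines the cost of an estimator. Sampling methods have guarantees that are polynomial in the number of players and the inverse accuracy (Musco & Witter, 2025; Li et al., 2026).

Rundel et al. (2026a) obtain better empirical accuracy through Bayesian experimental design (BED). Their method, ShaplEIG, fits a Gaussian process (GP) to the game and selects coalitions by their EIG about the SVs. Observed values influence this selection only through the refitted lengthscales. The authors show that the noiseless estimator is exact after $2^p$ evaluations. We ask what it guarantees before that point.

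The obstacle we find is a feedback loop. Rough values on very small or very large coalitions drive all fitted correlations towards zero. With such a kernel, the EIG selects further very small or very large coalitions, whose values confirm the fit. We call this *lengthscale collapse*.

We prove the following for large $p$, under the assumptions of Section 2.2.

- The jump of the game $\mathbf 1[S\ne\emptyset]$ at the empty coalition causes collapse on *every* design that contains $\emptyset$ and the singletons and exceeds a polynomial size (Section 3.1).
- For any initial design of polynomial size, ShaplEIG has no error bound of the form $2^{o(p)}t^{-\gamma}$ on Boolean games, for any fixed $\gamma>0$. This holds however the estimate is computed from the collected data (Section 3.2).
- Collapse can persist for $2^{\Omega(p)}$ steps when random coalitions are interleaved with the EIG steps. The data then determine the SVs accurately, but the GP posterior can be wrong by a constant (Section 3.3).

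## 2 Methodological Background

### 2.1 Shapley Values

Let $P=\{1,\dots,p\}$ with $p$ even. The SVs of a game $\nu:2^P\to\mathbb R$ are $\phi(\nu)=A\nu=\sum_S A_S\,\nu(S)$. For $|S|=k$, the column $A_S\in\mathbb R^p$ has entries

$$A_{iS}=\frac1{k\binom pk}\quad(i\in S),\qquad A_{iS}=-\frac1{(p-k)\binom pk}\quad(i\notin S).$$

The *depth* of $S$ is $d(S)=\min(|S|,p-|S|)$. Coalitions of depth $p/2$ are *central*. A game is *Boolean* if its values lie in $\{0,1\}$.

**Approximation Methods.** Let $\pi(S)=1/\big((p+1)\binom p{|S|}\big)$. This is the leverage score distribution of Musco & Witter (2025), extended to the two trivial sizes. Treat $\emptyset$ and $P$ exactly, and estimate the rest of $A\nu$ by importance sampling with $n$ draws from $\pi$. If $|\nu|\le1$ on the other coalitions, the expected squared error is at most

$$\frac1n\sum_{S\ne\emptyset,P}\frac{\|A_S\|^2}{\pi(S)}=\frac{p+1}{n}\sum_{k=1}^{p-1}\frac{p}{k(p-k)}=O\Big(\frac{p\log p}{n}\Big).\tag{1}$$

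### 2.2 Bayesian Experimental Design

The Hamming kernel with lengthscales $\ell_j$ is

$$K(S,U)=\prod_{j\in S\triangle U}\beta_j,\qquad \beta_j=\exp(-\ell_j^{-2}).$$

Let $D$ be the set of the $t$ coalitions evaluated so far. Let $a$ and $b^2$ be the mean and variance of their values, so that the standardized data $y=(\nu_D-a)/b$ satisfy $\|y\|^2=t$. Any convention may be used when $b=0$.

The GP has zero mean, covariance $K$ and a noise variance $\sigma^2\in(0,10^{-6}]$. Rundel et al. (2026a, Appendix D) use this model with $\sigma^2=10^{-6}$. We write

$$s=1+\sigma^2,\qquad C=K(D,D)+\sigma^2I,\qquad Wf=K(\cdot,D)\,C^{-1}f_D.$$

The posterior covariance of the standardized game is $\Sigma=(I-W)K$, and the SV estimate is $\hat\phi=AW(\nu-a)$. With $M=A\Sigma A^\top$ and $h_S=A\Sigma e_S$, the EIG of $S$ is $-\frac12\log(1-R(S))$, where

$$R(S)=\frac{h_S^\top M^{-1}h_S}{\Sigma(S,S)+\sigma^2}.$$

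ShaplEIG first evaluates an *initial design* of $T_0$ coalitions, drawn from any distribution that does not depend on $\nu$. Each *EIG step* then evaluates a maximizer of $R$ among all unevaluated coalitions. This full candidate set is also what the consistency guarantee needs.

**Hyperparameter Training.** Up to an additive constant, twice the negative log marginal likelihood is

$$F(\beta)=y^\top C^{-1}y+L(\beta),\qquad L(\beta)=\log\det(C/s).$$

The uncorrelated kernel has $F(0)=t/s$. We assume only that every fit satisfies

$$F(\beta)\le t/s+p^2.\tag{2}$$

Global maximum likelihood satisfies (2). For large $p$, so does the global posterior mode under the $\mathrm{LogNormal}(\sqrt2+\frac12\log p,\sqrt3)$ prior of ShaplEIG. Indeed, the choice $\ell_j=1/p$ has $F\le t/s+1$, and its log prior density is within $O(p\log^2p)$ of the maximum. We omit the numerical floor $\ell_j\ge10^{-6}$, at which $\beta_j$ is already zero in floating point.

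Refits may follow any schedule in which the parameters used at time $t$ were fitted at a time in $[\max(T_0,t/2),t]$. Fitting and tie-breaking may use the observed data and internal randomness.

## 3 Limits of BED for SV Estimation

### 3.1 Lengthscale Collapse

Put $\kappa=\sum_j\beta_j$, and call the kernel *collapsed* if $\kappa\le p^{-3}$. Consider the game

$$\nu_0(S)=\mathbf 1[S\ne\emptyset],$$

which describes perfectly redundant players. Its standardized data have almost all of their norm at $\emptyset$.

Once the singletons are known, small correlations increase the quadratic term of $F$ by at least about $t\|\beta\|^2$. They decrease the determinant term by at most about $\frac12t\|\beta\|^2$, whatever else $D$ contains. Lemmas 1 and 2 make this comparison global. They show that every fit is collapsed if $D$ contains $\emptyset$ and the singletons and $t\ge p^{10}$.

Under a collapsed kernel, the EIG ranks coalitions essentially by $\|A_S\|$. For fixed $\sigma$, large $p$ and $\emptyset,P\in D$, it selects a coalition of minimum depth (Lemma 4).

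**Illustrative Example.** Fix $\sigma$, and let the initial design consist of all coalitions of depth at most 11. Let $k=\lceil p/4\rceil$. Define $\nu(S)=\mathbf 1[1\in S]$ if $d(S)\ge k$, and $\nu(S)=\nu_0(S)$ otherwise. Then

$$\phi_1-\phi_2=\frac{p-2k+1}{p-1}>\frac12 .$$

For large $p$, ShaplEIG first enumerates all of the more than $2^{0.8p}$ coalitions of depth below $k$. Throughout this period $\hat\phi_1-\hat\phi_2=O(p^{-3})$, by Lemma 3.

This example has a deterministic initial design. The two theorems below allow randomization.

### 3.2 Consistency without a Polynomial Rate

Fix any rule that turns the data collected by ShaplEIG into estimates $\tilde\phi_t$, for example the posterior mean. For $t\ge T_0$, define

$$\mathrm{Err}(t)=\max_{\nu\text{ Boolean}}\ \mathbb E\,\|\tilde\phi_t-\phi(\nu)\|^2 .$$

**Theorem 3.1.** *Let $p$ exceed an absolute constant, and let $2^{-p/2}\le\sigma^2\le10^{-6}$. Under the assumptions of Section 2.2, for every integer $T$ with $\max(T_0,p^{10})\le T\le2^{p/2}$, at least one of the following holds:*

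1. $\mathrm{Err}(T)\ge 1/(9p^3)$;
2. $\mathrm{Err}(t)\ge 1/(3000\,p^2T^2)$ *for all $T_0\le t\le 2^p-\binom p{p/2}$.*

*If the initial design always contains $\emptyset$, $P$ and the singletons, the second statement holds.*

The proof is in Appendix B.3. To be accurate on all games, the method must query the singletons. Once it has done so on $\nu_0$, the kernel collapses and the central coalitions are postponed until the end.

**Corollary 3.2.** *In this setting, fix $\gamma\in(0,1]$, let $p$ be large in terms of $\gamma$, and let $T_0\le2^{\gamma p/3}$. If $\mathrm{Err}(t)\le Bt^{-\gamma}$ for all $T_0\le t\le 2^p$, then $B\ge2^{\gamma^2p/3}/(9p^3)$.*

*Proof.* Take $T=\lceil2^{\gamma p/3}\rceil$. The first alternative gives the bound directly. The second, at $t=2^{p-1}$, gives the larger bound $B\ge2^{\gamma p/3}/(24000p^2)$. ∎

For the initial design consisting of $\emptyset$, $P$ and the singletons, an error below $p^{-23}$ thus takes $(1-O(p^{-1/2}))2^p$ evaluations. By (1), polynomially many suffice for importance sampling. The bias caused by $\sigma^2>0$ plays no role here, since the theorem holds for every output rule.

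### 3.3 Random Exploration

A standard remedy for an overconfident acquisition rule is to add random queries. An *exploration step* draws from $\pi$ until it finds an unevaluated coalition, and then evaluates it. We allow any fixed schedule in which every 100 consecutive steps include an EIG step and an exploration step.

**Theorem 3.3.** *Fix $\delta\in(0,\frac14]$ and $\sigma^2\in(0,10^{-6}]$, and put $c=(\delta\sigma^2/24)^4$. Let $p$ be large in terms of $\delta$ and $\sigma$. Run ShaplEIG as in Section 2.2, with $T_0\le p^9$ and with such a schedule. For every game $g:2^P\to[0,1]$, there is a game $\nu$ with the following properties.*

1. *It agrees with $g$ on all coalitions of depth at least $\delta p$. Its values lie in $[-2,3]$, except that $|\nu(\emptyset)|\le3p^{19}$.*
2. *Every difference $\phi_i(\nu)-\phi_j(\nu)$ is within $25\delta$ of $\phi_i(g)-\phi_j(g)$.*
3. *With probability at least $1-e^{-p}$, at all budgets $p^{90}\le t\le2^{cp}$, the estimates on $\nu$ satisfy*
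$$\max_{i,j}|\hat\phi_i-\hat\phi_j|\le\delta,$$
*and every SV has posterior standard deviation at most $3/\sqrt p$.*

The proof is in Appendix B.4. The value at $\emptyset$ starts the collapse, and random signs on the other coalitions of small depth sustain it. Any kernel that correlates the scattered exploration points of large depth makes neighboring EIG points almost perfectly correlated, which the signs contradict.

The large value at $\emptyset$ is needed only at the start. If the EIG steps among the first $2p^{30}$ evaluations are replaced by choices of minimum depth, the theorem holds with all values in $[-2,3]$.

**Practical Implications.** For $g(S)=\mathbf 1[1\in S]$, player 1 leads every other player in $\nu$ by at least $1-25\delta$, while the estimated lead is at most $\delta$. The data contain the answer: estimator (1), applied to the draws of the same run, has expected squared error $O(p\log p/t)$. It therefore matters whether random evaluations enter the estimate with importance weights, as in the residual correction of Witter et al. (2025), or only through the refitted GP.

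## 4 Related Work

The closest precedent is in Bayesian optimization. Extending Locatelli (1997), Bull (2011, Theorem 3) shows that expected improvement with estimated parameters can fail to converge. There, constant observations shrink the estimated output scale, and the optimum is hidden in a region that is never visited. Theorem 3.1 follows this pattern of misleading the fit and then hiding a feature, but it has to control a global fit of $p$ lengthscales. Bull's Theorem 5 shows that random exploration restores convergence for functions in the kernel's native space, with lengthscales confined to a compact set. Theorem 3.3 shows that exploration gives no polynomial guarantee for ShaplEIG on general games.

For quadrature, Kanagawa & Hennig (2019) prove convergence of adaptive Bayesian rules with a fixed kernel. Briol et al. (2017) illustrate the failure of greedy selection under a badly chosen lengthscale and ask when it is reliable with unknown parameters. Karvonen & Oates (2023) study the opposite degeneracy to ours, in which constant data give an infinite lengthscale estimate.

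For SVs, Uribarri & Matakos (2026) prove lower bounds for exact computation at bounded interaction order by deterministic and zero-error methods. Lower bounds for deterministic approximation follow from the classical adversary argument (Traub et al., 1988). Neither applies to randomized approximation, for which (1) is available. Slack et al. (2020) alter a model so that its SHAP explanation changes. In Theorem 3.3 the true differences between SVs are nearly preserved, and it is the estimator that fails.

ShaplEIG has two recent successors. ShapleyOG (Rundel et al., 2026b) uses an odd kernel and learns an output scale. Zhou et al. (2026) use a Matérn kernel with an additive mean. Our theorems do not cover these models.

## 5 Conclusion

With global fitting and exhaustive EIG maximization, the consistency of ShaplEIG cannot be improved to a polynomial error bound. For initial designs of polynomial size that contain $\emptyset$, $P$ and the singletons, the budget $2^p$ is asymptotically necessary already at inverse-polynomial accuracy.

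These are asymptotic worst-case statements, and we have not optimized their large exponents. They do not conflict with the reported gains at budgets of a few hundred evaluations. They also leave open the behavior with small candidate pools, with local optimizers that violate (2), and on monotone games.

## A Background

Throughout the appendix, $p$ is large. Implied constants are absolute, except in Section B.4.

### A.1 The Shapley Matrix

The definition of $A$ gives

$$\sum_{|S|=k}|A_{iS}|\le\frac2p,\qquad \sum_S|A_{iS}|=2,\qquad |A_{iS}|\le\binom p{|S|}^{-1}\le2^{-d(S)}.\tag{3}$$

Write $\omega_k=\|A_S\|$ for $|S|=k$. Then $\omega_k=\omega_{p-k}$, $\omega_0^2=1/p$, and

$$\omega_k^2=\frac{p}{k(p-k)}\binom pk^{-2}\quad(0<k<p).$$

Consequently,

$$\frac{\omega_k^2}{\omega_{k+1}^2}=\frac{(p-k)(p-k-1)}{k(k+1)}\ge1+\frac4p\qquad(1\le k<p/2).\tag{4}$$

The norms at any two adjacent sizes differ by a factor of at most $p$.

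For $S\ne\emptyset,P$, the column $A_S$ is orthogonal to the all-ones vector $\mathbf 1$. Hence $AA^\top$ has eigenvalue $2/p$ on $\mathbf 1$. By symmetry it has a single eigenvalue $\lambda$ on $\mathbf 1^\perp$, and $(p-1)\lambda=\sum_{0<k<p}\binom pk\omega_k^2$. Each summand is at most $2/p$, and the first and last equal $1/(p-1)$. Thus

$$2/p^2\le\lambda\le2/p.\tag{5}$$

### A.2 Sequential Form of the Likelihood

Order the observations $z_1,\dots,z_t$ arbitrarily. Under the GP with constant mean $a$, let $m_i$ and $v_i\in[\sigma^2,s]$ be the conditional mean and variance of the $i$-th noisy observation given its predecessors. Then

$$(z-a)^\top C^{-1}(z-a)=\sum_i\frac{(z_i-m_i)^2}{v_i},\qquad L=\sum_i\log\frac{v_i}s.\tag{6}$$

In particular, $-t\log(s/\sigma^2)\le L\le0$.

We use two standard inequalities. By Ville's inequality, a nonnegative supermartingale that starts at 1 ever exceeds $x$ with probability at most $1/x$. By the Azuma–Hoeffding inequality, a sum of $n$ adapted variables with values in an interval of length $l$ exceeds the sum of their conditional means by $x$ with probability at most $\exp(-2x^2/(nl^2))$.

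## B Methodology

We first bound the fitted lengthscales (B.1) and determine the EIG maximizer under a collapsed kernel (B.2). We then combine these results to prove the two theorems (B.3 and B.4).

### B.1 Fitted Lengthscales

**Lemma 1 – The cost of correlation.** *Let $D$ contain $\emptyset$ and all singletons, and let $\beta\in[0,1]^p$. Under the zero-mean GP, write the conditional law of the noisy observation at $\emptyset$, given those at the singletons, as $\mathcal N(\sum_j\alpha_jy_{\{j\}},V)$. Then $\|\alpha\|\le1$, and for every $\theta\in[0.99,1]$,*

$$\theta\Big(\frac1V-\frac1s\Big)+\frac Lt\ \ge\ \frac14\min(1,\|\beta\|^2).$$

*Proof.* Given the latent value $f(\emptyset)$, the singleton observations are independent, with means $\beta_jf(\emptyset)$ and variances $s-\beta_j^2$. Put $r_j=\beta_j^2/(s-\beta_j^2)$ and $r=\sum_jr_j$. Gaussian conditioning gives

$$\alpha_j=\frac{\beta_j}{(s-\beta_j^2)(1+r)},\qquad V=\sigma^2+\frac1{1+r}.$$

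Since $s-\beta_j^2=s/(1+r_j)$, it follows that

$$\|\alpha\|^2=\frac{\sum_jr_j(1+r_j)}{s(1+r)^2}\le1,\qquad \frac1V-\frac1s=\frac r{s\,(1+\sigma^2(1+r))}.$$

If $\sigma^2(1+r)>0.1$, then $V<11\sigma^2$. The left side of the claim is then at least $0.09/\sigma^2-1-\log(s/\sigma^2)\ge1$.

Now let $\sigma^2(1+r)\le0.1$. Then $s-\beta_j^2\ge10\sigma^2$, so $1-\beta_j^2\ge0.9(s-\beta_j^2)$. This gives

$$-\log(1-\beta_j^2)\le\frac{\beta_j^2}{1-\beta_j^2}\le\frac{10}9r_j .$$

The kernel is invariant under $S\mapsto S\triangle Z$ for any fixed $Z$. To bound the determinant, we may therefore assume that each player belongs to at most $t/2$ members of $D$. Factor

$$K=GG^\top,\qquad G=\bigotimes_j\begin{pmatrix}1&0\\ \beta_j&\sqrt{1-\beta_j^2}\end{pmatrix}.$$

We have $K(D,D)\succeq G(D,D)G(D,D)^\top$, and $G(D,D)$ is triangular. Hence

$$\log\det K(D,D)\ge\sum_{S\in D}\sum_{j\in S}\log(1-\beta_j^2)\ge\frac t2\sum_j\log(1-\beta_j^2)\ge-\frac59tr.$$

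The matrix $C/s$ is a convex combination of $K(D,D)$ and $I$, so concavity of $\log\det$ gives $L/t\ge-5r/9$. The left side of the claim is therefore at least

$$\Big(\frac{0.99}{1.1s}-\frac59\Big)r\ge \frac r3\ge\frac{\|\beta\|^2}4 .\qquad∎$$

**Lemma 2 – A dominant value at $\emptyset$ forces collapse.** *Let $D$ contain $\emptyset$ and all singletons, with $t\ge p^{10}$. Suppose that*

$$|y_\emptyset|-\Big(\sum_jy_{\{j\}}^2\Big)^{1/2}\ge(1-\varepsilon)\sqrt t,\qquad 0\le\varepsilon=O(p^{-8}).$$

*Then every $\beta$ satisfying (2) is collapsed. For the game $\nu_0$, the displayed condition holds on every such $D$.*

*Proof.* Put $\theta=(1-\varepsilon)^2$. Apply (6) with the singletons first and $\emptyset$ next. Since $\|\alpha\|\le1$, the term of $\emptyset$ alone gives $y^\top C^{-1}y\ge\theta t/V$. Lemma 1 and (2) then yield

$$\tfrac14\min(1,\|\beta\|^2)\le2\varepsilon+p^2/t=O(p^{-8}).$$

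Thus $\kappa\le\sqrt p\,\|\beta\|\le p^{-3}$. For $\nu_0$ we have $|y_\emptyset|=\sqrt{t-1}$ and $|y_{\{j\}}|=1/\sqrt{t-1}$, so we may take $\varepsilon=O(\sqrt p/t)$. ∎

### B.2 The EIG under a Collapsed Kernel

Let $\Pi$ be the coordinate projection onto $D$. Put $\rho=\sigma^2/s$ and $\Sigma_0=I-\Pi/s$. This diagonal matrix has entries $\rho$ on $D$ and 1 elsewhere. For a positive function $u$ on coalitions, define the matrix norm

$$\|X\|_u=\max_S\sum_U|X(S,U)|\,\frac{u(U)}{u(S)}.$$

**Lemma 3 – The posterior is nearly diagonal.** *Let the kernel be collapsed. Suppose that $u$ changes by a factor of at most $\tau\in[1,p]$ when one player is added or removed. Then $\|W-\Pi/s\|_u=O(\tau\kappa)$ and $\|\Sigma-\Sigma_0\|_u=O(\tau\kappa)$. Moreover,*

$$(1-2\kappa)\Sigma_0\preceq\Sigma\preceq(1+2\kappa)\Sigma_0 .$$

*Proof.* We have $\|K-I\|_u\le\prod_j(1+\tau\beta_j)-1\le2\tau\kappa$. The norm is submultiplicative and does not increase on passing to submatrices. A Neumann series therefore gives $\|C^{-1}-I/s\|_u=O(\tau\kappa)$, and the first two claims follow.

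Taking $u=1$ shows that the symmetric matrix $K-I$ has spectral norm at most $2\kappa$. The last claim follows from $\Sigma=(K^{-1}+\sigma^{-2}\Pi)^{-1}$ and $\Sigma_0=(I+\sigma^{-2}\Pi)^{-1}$. ∎

**Lemma 4 – Selection by depth.** *Let the kernel be collapsed, let $\emptyset,P\in D$, and let $S$ maximize the EIG among the unevaluated coalitions.*

*(a) If $\sigma$ is fixed and $p$ is large in terms of $\sigma$, then $S$ has minimum depth among them.*

*(b) If $\sigma^2\ge2^{-p/2}$ and some non-central coalition is unevaluated, then $S$ is not central.*

*Proof.* Let $S'$ be an unevaluated coalition of minimum depth $k\ge1$. We may suppose that $d(S)>k$, since otherwise both claims hold.

Apply Lemma 3 with $u(U)=\|A_U\|$ and $\tau=p$. For every $U\notin D$,

$$\|h_U-A_U\|=O(p^{-2})\|A_U\|,\qquad \Sigma(U,U)=1+O(p^{-2}).$$

In the semidefinite order, $M$ is within a factor $1\pm2\kappa$ of

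$$M_0=A\Sigma_0A^\top=\rho AA^\top+(1-\rho)\sum_{U\notin D}A_UA_U^\top .$$

By (5), $M_0\succeq\rho\lambda I$. For a unit vector $e\perp\mathbf 1$, we have $e^\top M_0e\le\min(\lambda,\rho\lambda+\mu)$, where

$$\mu=\sum_{U\notin D}\|A_U\|^2\le2p\Big/\binom pk .$$

For $S'$, use the inequality $h^\top M^{-1}h\ge(e^\top h)^2/e^\top Me$ with $e=A_{S'}/\omega_k$. We obtain

$$R(S)\le(1+O(p^{-2}))\frac{\|A_S\|^2}{s\rho\lambda},\qquad R(S')\ge(1-O(p^{-2}))\frac{\omega_k^2}{s\min(\lambda,\rho\lambda+\mu)}.$$

If $\binom pk\ge p^5/\rho$, then $\mu\le p^{-2}\rho\lambda$ by (5), and (4) gives the contradiction $R(S')>R(S)$. Using $R(S)\ge R(S')$ once more, we conclude that

$$\binom pk<\frac{p^5}\rho\qquad\text{and}\qquad\|A_S\|^2\ge\frac\rho2\,\omega_k^2.\tag{7}$$

In case (a), the first inequality gives $k\le5$. Then (4) gives $\omega_k^2/\|A_S\|^2\ge(p-6)^2/30$, which contradicts the second.

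In case (b), recall that $\omega_j^2\binom pj^2\in[4/p,2]$ for $0<j<p$. Hence (7) gives

$$\binom p{|S|}\le\sqrt{p/\rho}\,\binom pk\le p^6\,2^{3p/4}<\binom p{p/2}.\qquad∎$$

### B.3 Proof of Theorem 3.1

Suppose that a Boolean game $\nu'$ differs from $\nu_0$ only on a family $\mathcal G$. Suppose also that the first $t$ evaluations on $\nu_0$ avoid $\mathcal G$ with probability at least $q$. With the same internal randomness, the two runs coincide on this event. Since $\|x-\phi\|^2+\|x-\phi'\|^2\ge\frac12\|\phi-\phi'\|^2$ for every $x$,

$$\mathrm{Err}(t)\ge\frac q4\,\|\phi(\nu')-\phi(\nu_0)\|^2.\tag{8}$$

Let $\mathcal E$ be the event that the first $T$ evaluations on $\nu_0$ include $\emptyset$, $P$ and all singletons.

**The case $\Pr(\mathcal E)<1/2$.** One of these $p+2$ coalitions is missed with probability at least $1/(2p+4)$. Flipping its value changes the SVs by a vector of squared norm at least $1/(p(p-1))$. By (8), $\mathrm{Err}(T)\ge1/(9p^3)$.

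**The case $\Pr(\mathcal E)\ge1/2$.** Partition the central coalitions that contain player 1 into $8T$ families, each holding at least a fraction $1/(16T)$ of them. The first $2T$ evaluations meet at most a quarter of the families. Hence there is a family $\mathcal G$ such that, with probability at least $3/8$, the event $\mathcal E$ occurs and the first $2T$ evaluations avoid $\mathcal G$.

On $\mathcal E$, every fit made from time $T$ on is collapsed, by Lemma 2. All steps after the first $2T$ evaluations use such fits. By Lemma 4(b), none of them selects a central coalition while a non-central one remains. Thus $\mathcal G$ is avoided for the first $2^p-\binom p{p/2}$ evaluations with probability at least $3/8$.

The central coalitions that contain player 1 have equal weights in $\phi_1$, with total $1/p$. Flipping the values on $\mathcal G$ therefore changes $\phi_1$ by at least $1/(16pT)$. By (8), $\mathrm{Err}(t)\ge3/(8192\,p^2T^2)$ throughout the stated range.

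If the initial design always contains the $p+2$ coalitions, then $\Pr(\mathcal E)=1$ and the second case applies. ∎

### B.4 Proof of Theorem 3.3

Implied constants now depend on $\delta$ and $\sigma$. We construct a random game and list four likely events. On these events, we show by induction that the kernel stays collapsed.

**Constructing the game.** Call $S$ a *core* coalition if $d(S)\ge\delta p$. The *front* consists of $\emptyset$ and the singletons. All remaining coalitions are *rough*. Let $\bar g$ be the mean of $g$ under $\pi$ conditioned on the core, and let $H=p^{19}$. Put $\nu=\bar g+2z$, where

$$z(S)=\begin{cases}H&S=\emptyset,\\ 0&|S|=1,\\ (g(S)-\bar g)/2&S\text{ core},\\ \text{an independent uniform sign}&S\text{ rough}.\end{cases}$$

Property 1 is immediate. For property 2, note that the value at $\emptyset$ does not affect differences of SVs. The other changes have magnitude at most 3 and involve at most $2\delta p+2$ coalition sizes. By (3), they change each difference by at most $24\delta+24/p\le25\delta$.

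The games $\nu$ and $z$ have the same standardized data. From now on, $a$ and $b^2$ refer to $z$. Put

$$t_1=p^{10},\qquad t_2=p^{30},\qquad E_t=H+p\sqrt t,\qquad \Lambda(\beta)=\sum_j(1-\beta_j).$$

For $t\ge t_2$ we have $E_t/t=O(p^{-11})$.

In (6), we list the singletons first, then $\emptyset$, then all other evaluated coalitions in order of evaluation. Call this list $S_1,S_2,\dots$. The front values are deterministic. For fixed $(\beta,a)$, the quantities $m_i$ and $v_i$ of any other coalition are therefore determined before its value is revealed.

Let $\mathcal N$ be the grid of mesh $4^{-p}$ in $[0,1]^p\times[-1,1]$. It contains at most $2^{3p^2}$ pairs $(\beta,a)$.

**Lemma 5 – Likely events.** *With probability at least $1-e^{-p}$ over the signs and the run, the following hold for all $t_2\le t\le2^{cp}$.*

*(E1) The front and $P$ are among the first $t_1$ evaluations.*

*(E2) At least $t/250$ of the first $t$ evaluations are core coalitions found by exploration. The sum of $z$ over these and over the rough coalitions evaluated by time $t$ has absolute value at most $2p\sqrt t$.*

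*(E3) At every point of $\mathcal N$, the sum of $(2z_im_i-m_i^2)/v_i$ over the rough coalitions evaluated by time $t$ is at most $6p^2/\sigma^2$.*

*(E4) At every point of $\mathcal N$ with $\Lambda\ge(6/\delta)\log t$, all but $3p\sqrt t$ of the core coalitions $S_i$ found by exploration up to time $t$ are isolated, meaning that $\sum_{l<i}K(S_i,S_l)\le t^{-3}$.*

*Proof.* For (E1), there are at least $t_1/200$ exploration steps by time $t_1$. Each finds a given missing coalition of depth at most 1 with probability at least $1/(p(p+1))$. The failure probability is thus $e^{-\Omega(p^8)}$.

For (E2), the core has $\pi$-mass at least $0.49$. Up to time $t$, its evaluated part has mass at most $t2^{-\delta p}\le t^{-2}$, since $c\le\delta/3$. So the unevaluated core has mass at least $0.48$, and each exploration step lands in it with at least that probability. At such a step, the conditional mean of $z\cdot\mathbf 1[\text{core}]$ is $O(t^{-2})$. Every newly revealed sign has conditional mean zero. Both claims follow from the Azuma–Hoeffding inequality, as there are at least $t/101$ exploration steps.

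For (E3), let $S_i$ be rough. Conditionally on the past and on $S_i$,

$$\mathbb E\exp\Big(\frac{\sigma^2}2\cdot\frac{2z_im_i-m_i^2}{v_i}\Big)\le\exp\Big(\frac{\sigma^4m_i^2}{2v_i^2}-\frac{\sigma^2m_i^2}{2v_i}\Big)\le1,$$

because $\cosh x\le e^{x^2/2}$ and $v_i\ge\sigma^2$. Ville's inequality bounds the failure probability at one grid point by $e^{-3p^2}$.

For (E4), fix a coalition $U$ and a size $k\in[\delta p,(1-\delta)p]$. Include each player in $S$ independently with probability $k/p$. Each player then lies in $S\triangle U$ with probability at least $\delta$, so $\mathbb E K(S,U)\le e^{-\delta\Lambda}\le t^{-6}$. The most likely size is $k$, so conditioning on $|S|=k$ increases this bound by a factor of at most $p+1$.

There are at most $2t$ predecessors in the list. By Markov's inequality, an exploration step therefore yields a non-isolated core coalition with conditional probability at most

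$$\frac{t^3\cdot2t\,(p+1)\,t^{-6}}{0.48}\le\frac1t .$$

By the Azuma–Hoeffding inequality, more than $1+2p\sqrt t$ such steps occur with probability at most $e^{-8p^2}$.

A union bound over $t$ and $\mathcal N$ completes the proof. ∎

**Lemma 6 – Collapse persists.** *On these events, every fit made at a time $t_1\le t\le2^{cp}$ is collapsed. For $t\ge t_2$, it satisfies $\kappa^2=O(p^4E_t/t)$.*

*Proof.* For $t_1\le t\le t_2$, we have $|a|\le H/t+1$ and $tb^2\le H^2+t$. Lemma 2 applies with

$$\varepsilon=O\big(\sqrt p/t+\sqrt p/H+t/H^2\big)=O(p^{-8}).$$

Now let $t\ge t_2$, and assume that all earlier fits from time $t_1$ on are collapsed.

*The design.* Call the coalitions chosen by EIG steps after the first $2t_1$ evaluations *late*. There are at least $t/101$ of them. By Lemma 4(a), each had minimum depth when it was chosen.

Let $k$ be the largest integer such that $D$ contains all coalitions of depth at most $k$. Then $2^k\le\binom pk\le t$, so $k\le cp$. Every late coalition has depth at most $k+1<\delta p$ and is therefore rough. Counting them gives

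$$\frac t{101}\le2\sum_{j\le k+1}\binom pj\le4\binom p{k+1}.$$

It follows that $k\ge3$ and

$$\binom{p-1}{k-1}\ge p^{-2}\binom p{k+1}\ge\frac t{404p^2}.\tag{9}$$

*An upper bound from the fit.* At most $2t_1$ of the core coalitions in $D$ were not found by exploration. Hence (E2) gives $|a|=O(E_t/t)$. Since $|z|\le\frac12$ on the core, (E2) also gives

$$tb^2\le\sum_iz_i^2\le H^2+0.997\,t .$$

Multiply (2) by $b^2$ and use $L\le0$. This yields

$$\Delta:=(z-a)^\top C^{-1}(z-a)+\Big(\frac{H^2}t+0.997\Big)L-\frac1s\sum_iz_i^2\ \le\ b^2p^2=O(E_t).\tag{10}$$

Round $(\beta,a)$ to $\mathcal N$. This changes $C$ by at most $tp4^{-p}$ in spectral norm. Since $C\succeq\sigma^2I$ and $H\le t$, it changes $\Delta$ by $O(t^3p4^{-p})=O(1)$. It changes $\kappa$ by at most $p4^{-p}$. We may therefore assume that $(\beta,a)\in\mathcal N$, with $\Delta\le O(E_t)$ and $|a|=O(E_t/t)$.

*The front.* The quadratic term of $\emptyset$ in (6) is

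$$\frac{(H-a+a\sum_j\alpha_j)^2}V\ge\frac{H^2}V-O(H|a|\sqrt p)\ge\frac{H^2}V-O(E_t).$$

Lemma 1 with $\theta=1$ gives $H^2(1/V-1/s+L/t)\ge0$. The remaining terms of the front contribute at least $-O(p)$. Therefore

$$\Delta\ge\sum_{S_i\text{ rough or core}}\Delta_i-O(E_t),\qquad \Delta_i=\frac{(z_i-m_i)^2}{v_i}-\frac{z_i^2}s+0.997\log\frac{v_i}s .$$

*The rough coalitions.* For rough $S_i$ we have $z_i^2=1$, so

$$\Delta_i=\psi(v_i)-\frac{2z_im_i-m_i^2}{v_i},\qquad \psi(v)=\frac1v-\frac1s+0.997\log\frac vs .$$

With $x=s/v\ge1$, we can write $\psi(v)=(x-1)/s-0.997\log x$. Consequently,

$$\psi(v)\ge\frac{s-v}{500\,v}\ge0,\qquad\text{and}\qquad \psi(v)\ge\frac1{5\sigma^2}\ \text{ if }v\le4\sigma^2.\tag{11}$$

By (E3) and the upper bound on $\Delta$,

$$\sum_{\text{rough}}\psi(v_i)+\sum_{\text{core}}\Delta_i\le O(E_t).\tag{12}$$

Every core term satisfies $\Delta_i\ge-1-\log(1/\sigma^2)$.

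*Excluding long lengthscales.* Suppose that $\Lambda<(6/\delta)\log t$. Put $J=\{j:1-\beta_j>\sigma^2\}$ and $\eta=\delta\sigma^2/24$, so that $\eta|J|\le\frac14\log t$. The number of subsets of $J$ with at most $k+1$ elements is at most

$$\eta^{-(k+1)}(1+\eta)^{|J|}\le\eta^{-2k}\,t^{1/4}\le(p/k)^{k/2}\,t^{1/4}\le t^{3/4}.$$

Here we used $k/p\le c=\eta^4$ and $(p/k)^k\le\binom pk\le t$.

Thus, for all but $2t^{3/4}$ late coalitions $S_i$, the smaller of $S_i$ and $P\setminus S_i$ contains a player $j\notin J$. The neighbor $S_i\triangle\{j\}$ has smaller depth, so it precedes $S_i$ in the list. Predicting the observation at $S_i$ by the one at this neighbor shows that

$$v_i\le2(s-\beta_j)\le4\sigma^2 .$$

By (11), the left side of (12) is at least

$$\frac t{510\,\sigma^2}-t\big(1+\log(1/\sigma^2)\big)\ge t .$$

This contradicts $E_t/t=O(p^{-11})$. Hence $\Lambda\ge(6/\delta)\log t$.

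*Bounding each correlation.* Now (E4) applies. For an isolated core coalition, the bounds $C\succeq\sigma^2I$ and $\|z_D-a\|=O(t)$ give $m_i=a+O(t^{-2})$ and $v_i=s-O(t^{-6})$. Hence $\Delta_i\ge-|a|-O(1/t)$. There are at most $3p\sqrt t+2t_1$ other core coalitions in $D$. The core sum in (12) is therefore at least $-O(E_t)$, and so

$$\sum_{\text{rough}}\psi(v_i)=O(E_t).$$

Fix a player $j$. The pairs $\{U,U\cup\{j\}\}$ with $|U|=k-1$ and $j\notin U$ are disjoint and consist of evaluated rough coalitions. The later member of each pair has $v_i\le s-\beta_j^2/s$. By (9) and (11),

$$\frac t{404p^2}\cdot\frac{\beta_j^2}{500s^2}\le O(E_t).$$

This holds for every $j$, so $\kappa^2=O(p^4E_t/t)=O(p^{-7})$. The fit is collapsed, which completes the induction. ∎

**Combining the results.** Let $p^{90}\le t\le2^{cp}$. The parameters in use were fitted at a time of at least $t/2$, so Lemma 6 gives $\kappa=O(p^{-20})$. By Lemma 3 with $u=1$, every entry of $W(z-a)$ differs from the corresponding entry of $\Pi(z-a)/s$ by $O(\kappa(H+1))=O(1/p)$.

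The estimate is $\hat\phi=2AW(z-a)$. The column $A_\emptyset$ is constant, and $|z-a|\le2$ away from $\emptyset$. Hence

$$|\hat\phi_i-\hat\phi_j|\le4\sum_{S\in D}\big(|A_{iS}|+|A_{jS}|\big)+O(1/p).$$

By (3), the coalitions of depth at most $2\log_2t$ contribute at most $8c+4/p$ to $\sum_{S\in D}|A_{iS}|$. The others contribute at most $1/t$. Thus

$$|\hat\phi_i-\hat\phi_j|\le64c+O(1/p)\le\delta .$$

In the units of $\nu$, the posterior covariance of the SVs is $4b^2M$. Here $b^2\le H^2/t+0.997\le1$, and $M\preceq(1+2\kappa)(2/p)I$ by Lemma 3 and (5). This gives the bound $3/\sqrt p$ on the standard deviations.

These conclusions hold with probability at least $1-e^{-p}$ over the signs and the run. Some fixed choice of signs therefore attains this probability over the run alone, which proves property 3. ∎

The size of $H$ was used only to make the fits before time $t_2$ collapse. If the EIG steps among the first $2t_2$ evaluations are replaced by choices of minimum depth, the same proof works with $H=0$. This gives the bounded variant stated after Theorem 3.3.
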